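\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage[shortlabels]{enumitem}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}

\title{Random forests for time series without balanced splits: a sharp threshold for consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consistency theorems for random forests in time series require each split to send a fixed fraction of the observations to either side. We determine what happens when this requirement is dropped and split positions are drawn uniformly from the range of the data, as in extremely randomized trees. For nonlinear autoregressions, possibly with exogenous inputs, we identify the limit of the forest and give a necessary and sufficient condition for consistency in terms of the node size, the split probabilities and the tails. The condition can fail under Laplace noise, and under Student noise it can fail for every diverging node size. Independent data are also affected: a $t_\nu$ covariate accompanied by more than $\nu$ Gaussian covariates is asymptotically ignored.
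\end{abstract}

\section{Introduction}

A random forest \cite{breiman} predicts by averaging responses over the leaves of randomized trees, so a proof of consistency usually has to show that the leaves shrink. A common way to secure this is to impose two rules: every direction is split with probability bounded away from zero, and every split is \emph{balanced}, meaning that each child receives at least a fraction $\alpha$ of the observations of its parent \cite{meinshausen,wagerathey,wagerwalther}. Davis and Nielsen \cite{DN} carried this approach over to the nonlinear autoregression
\begin{equation}\label{nlar}
Y_t=f(Y_{t-1},\dots,Y_{t-p})+\varepsilon_t .
\end{equation}
Given $T$ observations, they split all nodes with at least $m$ data points and keep at least $k$ points in each leaf. For fixed $\alpha$ they obtain consistency when $k/(\log T)^4\to\infty$ and $T/m\to\infty$. Zhang, Lu and Zheng \cite{ZLZ} have since lowered the power of the logarithm to three for sub-Gaussian noise, again with balanced splits.

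The most natural improvement of these results would be to remove the balance rule. Davis and Nielsen describe it as technical and note that standard software does not impose it. Their own simulations use the extremely randomized trees of Geurts, Ernst and Wehenkel \cite{GEW}, which draw the split position uniformly between the smallest and the largest observation in the node. They also suggest that it may pay to split the most recent lag more often than the others. Now, the inputs in \eqref{nlar} are unbounded. For rules based on ranks this is immaterial, since the inputs can be mapped to the unit cube. Uniformly drawn split positions are not invariant under that map.

Earlier work on such splits gives no indication of a problem. Biau, Devroye and Lugosi \cite{BDL} prove consistency of purely random forests on the unit cube and of a variant based on ranks. Blum et al.\ \cite{BHMM} treat extremely randomized trees on the cube under an impurity decrease condition, and Bladt and Lemvig \cite{BL} treat honest trees, including uniformly split ones. Closest to the mechanism studied below is the observation of Bettinger, Portier and Saumard \cite{BPS} that independently chosen directions and positions produce elongated cells. In their setting this costs the optimal rate, but not consistency. The inconsistency of deep or greedy trees found in \cite{CKT,TGL} is of a different kind, being driven mainly by cells with few observations.

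In this paper we show that the balance rule cannot be deleted, and we find exactly when extremely randomized trees with one candidate split per node can do without it. Let $p\ge2$, let $\rho_{\min}$ be the smallest of the probabilities with which the lags are chosen, and let $e^{\ell}$ be the $(1-k/T)$-quantile of the noise. Under the assumptions of Section~\ref{trees}, the forest is consistent for all bounded continuous $f$ if and only if
\begin{equation}\label{introcond}
\frac{\log(T/m)-(\rho_{\min}^{-1}-p)\,\ell}{\sqrt{\ell}}\longrightarrow\infty .
\end{equation}
The reason is that each direction spends about $2\ell$ splits on trimming the tails before it starts to localize. The directions that finish first may use up the sample before the others have begun. Condition \eqref{introcond} holds in the simulations of \cite{DN}, but it can fail when all their assumptions other than balance are met. With two lags and $t_3$ noise, it fails for every admissible node size as soon as the first lag is chosen with probability above $4/5$. We also identify the limit when \eqref{introcond} fails. To our knowledge these results are new even in the corresponding regression model with independent observations, which we cover at the same time.

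Section~\ref{trees} describes the model and shows that a tree estimates the regression on a random subset of the inputs (Theorem~\ref{treeThm}). Section~\ref{forests} passes to forests and gives the condition for consistency (Theorem~\ref{mainThm}). Section~\ref{examples} contains examples, and all proofs are in Section~\ref{proofs}.

\section{Approximation of regression trees by partial regression functions}\label{trees}

Fix integers $p,q\ge0$ with $d:=p+q\ge2$ and consider the model
\begin{equation}\label{model}
Y_t=f(X_t)+\varepsilon_t,\qquad X_t=(Y_{t-1},\dots,Y_{t-p},W_{t,1},\dots,W_{t,q}).
\end{equation}
Here $(\varepsilon_t),(W_{t,1}),\dots,(W_{t,q})$ are mutually independent i.i.d.\ sequences. The case $q=0$ is \eqref{nlar}, and $p=0$ is nonparametric regression. The data are $(X_1,Y_1),\dots,(X_T,Y_T)$, taken from the stationary solution, and $(X,Y)$ denotes an independent copy of $(X_1,Y_1)$.

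Let $k\ge1$ and $m\ge2k$ be integers depending on $T$, and let $\rho_1,\dots,\rho_d>0$ be fixed probabilities with sum one. A partition $\Lambda$ of $\RR^d$ is grown recursively by the following rules, with independent draws at each node:
\begin{enumerate}[(R1)]
\item A node is split if and only if it contains at least $m$ data points.
\item The split direction is $j$ with probability $\rho_j$.
\item The split position is uniform between the $k$-th smallest and the $k$-th largest $j$-th coordinate of the data points in the node.
\end{enumerate}
The tree $T_\Lambda(x)$ is the average of the $Y_t$ for which $X_t$ lies in the leaf $A_\Lambda(x)$ containing $x$. For $k=1$ these are the trees of \cite{GEW} with one candidate split. For every $k$, each leaf holds at least $k$ points. Thus, of the four rules in \cite[Section~3]{DN}, only balance is missing.

Let $h_j$ be the density of $\varepsilon_1$ if $j\le p$, and that of $W_{1,j-p}$ if $j>p$. Put $\bar F_j(y)=\int_y^\infty h_j$. We use the following assumptions:
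\begin{enumerate}[(A1)]
\item $\EE[\varepsilon_1^2]<\infty$. The densities of $\varepsilon_1,W_{1,1},\dots,W_{1,q}$ are continuous, positive, symmetric and non-increasing on $[0,\infty)$. For each $j$ there is $\nu_j\in(0,\infty]$ such that $\bar F_j(2y)/\bar F_j(y)\to2^{-\nu_j}$ as $y\to\infty$.
\item The function $f$ is continuous and $M:=\sup|f|<\infty$.
\item $m/k\to\infty$ and $T/m\to\infty$.
\item Put $\gamma_j=1/\nu_j$ and let $\theta>0$ be the solution of $\sum_j(\rho_j\theta-\gamma_j)_+=1$. Then $\rho_j\theta\ne\gamma_j$ for all $j$.
\end{enumerate}
Assumption (A1) covers Gaussian and Laplace laws ($\nu_j=\infty$) and Student laws ($\nu_j$ is the number of degrees of freedom). In (A3) one may take $k=1$ and let $m$ diverge arbitrarily slowly. Assumption (A4) excludes a boundary case. It holds automatically if all $\nu_j$ are infinite, or if $q=0$ and the $\rho_j$ are equal. We call direction $j$ \emph{fast} if $\rho_j\theta>\gamma_j$ and \emph{slow} if $\rho_j\theta<\gamma_j$. At least one direction is fast, and a slow one exists exactly when
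\begin{equation}\label{slowcond}
\max_j\frac{\gamma_j}{\rho_j}-\sum_j\gamma_j>1 .
\end{equation}

The behavior of a tree is governed by a race between the directions. Define $\ell_j=\ell_j(T)$ by $\bar F_j(e^{\ell_j})=k/T$. Let $\xi_1,\dots,\xi_d$ be independent compound Poisson processes, where $\xi_j$ jumps at rate $2\rho_j$ and the jumps are exponential with mean $1/2$. Set
\begin{equation}\label{race}
\sigma=\inf\Bigl\{s:\sum_j(\xi_j(s)-\ell_j)_+\ge\log(T/m)\Bigr\},\qquad S_T=\{j:\xi_j(\sigma)>\ell_j\}.
\end{equation}
For $S\subseteq\{1,\dots,d\}$, let $f_S(x)$ be the continuous version of $\EE[Y\mid X_j=x_j,\ j\in S]$, where $X_j$ here means the $j$-th coordinate of $X$.

\begin{theorem}\label{treeThm}
Assume (A1)--(A4) and fix $x\in\RR^d$. The tree can be coupled with a copy of $S_T$, independent of the data, in such a way that
\[
T_\Lambda(x)-f_{S_T}(x)\longrightarrow0\qquad\text{in probability.}
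\]
With probability tending to one, $S_T$ contains no slow direction.
\end{theorem}

\begin{remark}
A direction outside $S_T$ receives its share $\rho_j$ of the splits. The proof shows that these splits all fall far out in the tails, so that the corresponding side of the leaf increases to $\RR$.
\end{remark}

\section{Consistency and inconsistency of forests}\label{forests}

Let $\hat f_T=B^{-1}\sum_{b=1}^BT_{\Lambda_b}$ be the average of $B=B(T)$ trees grown independently on the same data. To control rare trees with very large predictions, we add one assumption:
\begin{enumerate}[(A1),start=5]
\item At least one of the following holds: $B$ is bounded; $p=0$; or $k\ge\log T$ and $\EE[e^{a|\varepsilon_1|}]<\infty$ for some $a>0$.
\end{enumerate}
The assumptions of \cite{DN} imply the last alternative for large $T$.

\begin{corollary}\label{forestCor}
Assume (A1)--(A5) and fix $x\in\RR^d$. There is a coupling with independent copies $S_{T,1},\dots,S_{T,B}$ of $S_T$ such that
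\[
\hat f_T(x)-\frac1B\sum_{b=1}^Bf_{S_{T,b}}(x)\longrightarrow0\qquad\text{in probability.}
\]
If $B\to\infty$, the average may be replaced by $\sum_S\PP(S_T=S)f_S(x)$.
\end{corollary}

Consistency therefore depends on whether all directions finish the race in time. With $s_T:=\max_j\ell_j/\rho_j$, the relevant condition is
\begin{equation}\label{cond}
\frac{\log(T/m)-\bigl(s_T-\sum_j\ell_j\bigr)}{\sqrt{s_T}}\longrightarrow\infty .
\end{equation}
For $q=0$ it is equivalent to \eqref{introcond}.

\begin{theorem}\label{mainThm}
Assume (A1)--(A5).
\begin{enumerate}[(a)]
\item If \eqref{cond} holds, then $\hat f_T(x)\to f(x)$ for every $x$ and $\hat f_T(X)\to f(X)$, in probability.
\item If \eqref{cond} fails and $f$ attains its supremum at exactly one point, then both conclusions of (a) fail, the first at every $x$ in a neighborhood of that point.
\end{enumerate}
Under \eqref{slowcond}, condition \eqref{cond} fails for every choice of $k$ and $m$ allowed by (A3).
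\end{theorem}

One might hope to escape \eqref{slowcond} by growing the trees fully and averaging many of them. In the regression model we can rule this out as well.

\begin{theorem}\label{deepThm}
Let $p=0$, $k=1$ and $f(x)=e^{-\|x\|^2}$, and assume (A1), (A4) and \eqref{slowcond}. There are no sequences $B$ and $m$ with $2\le m=o(T)$ for which $\hat f_T(0)\to f(0)$ in probability.
\end{theorem}

\begin{remark}
We do not treat the boundary case excluded by (A4), or trees that use the responses to select among several candidate splits.
\end{remark}

\section{Examples}\label{examples}

\emph{Laplace noise.} Let $q=0$ and let $\varepsilon_1$ be standard Laplace, so that $\ell=\log\log(T/2k)$. For equal split probabilities, \eqref{cond} reads
\begin{equation}\label{laplace}
\log(T/m)\big/\sqrt{\log\log(T/k)}\longrightarrow\infty .
\end{equation}
The two-lag experiment in \cite[Section~4]{DN} uses equal probabilities and a polylogarithmic node size. In the software used there, this parameter plays the role of $m$, we have $k=1$, and the default for two inputs is one candidate split. Theorem~\ref{mainThm}(a) thus supplies a consistency proof for that experiment.

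On the other hand, take $p=2$, $f(x)=e^{-\|x\|^2}$ and $k=\lceil(\log T)^5\rceil$. With equal probabilities and $m=\lceil T/\log\log T\rceil$, condition \eqref{laplace} fails. With $(\rho_1,\rho_2)=(0.9,0.1)$ and $m=\lceil T/(\log T)^a\rceil$, $a>0$, the forest is consistent if and only if $a>8$. In both cases $T/m\to\infty$, and all other assumptions of \cite[Theorem~3.2]{DN} hold apart from balance. That theorem therefore becomes false if the balance rule is deleted, however many trees are used.

\medskip
\emph{The critical window.} Let $q=0$ and $\rho_j=1/p$, and suppose that $\log(T/m)/\sqrt\ell\to c<\infty$. By the central limit theorem, the processes $(\xi_j(p\ell+pu\sqrt\ell)-\ell)/\sqrt\ell$ converge jointly in law, locally uniformly in $u$, to $Z_j+u$, where $Z_1,\dots,Z_p$ are independent standard normal variables. For $c>0$, the set $S_T$ hence converges in law to $\{j:Z_j>Z_*\}$, where $Z_*$ solves $\sum_j(Z_j-Z_*)_+=c$. When $p=2$, the limiting probability that a tree uses both lags is $\PP(|Z_1-Z_2|<c)$. For $c=0$ the limit is a uniformly chosen single lag. If moreover $B\to\infty$, Corollary~\ref{forestCor} gives
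\[
\hat f_T(x)\longrightarrow\frac1p\sum_{j=1}^p\EE[Y_t\mid Y_{t-j}=x_j].
\]

\medskip
\emph{Student noise.} Let $q=0$, let $\varepsilon_1$ have a $t_\nu$ distribution with $\nu>2$, and keep $B$ fixed. Then $\ell=\nu^{-1}\log(T/k)+O(1)$, and \eqref{slowcond} becomes
\[
\rho_{\min}<\frac1{p+\nu}.
\]
If $\rho_{\min}>1/(p+\nu)$, $k=1$ and $m=\lceil T^\kappa\rceil$ with $0<\kappa<1$, the forest is consistent for all $f$ satisfying (A2) exactly when $\kappa<1-(\rho_{\min}^{-1}-p)/\nu$.

For instance, let $Y_t=\tanh(Y_{t-2})+\varepsilon_t$ with $t_3$ noise and $p=2$. With equal probabilities, the forest is consistent for every $\kappa\in(0,1)$. With $(\rho_1,\rho_2)=(5/6,1/6)$, the second lag is slow. The observations at even and odd times are independent, so $f_{\{1\}}=\EE[Y]=0$. Hence $\hat f_T(x)\to0$ at every $x$, for all node sizes allowed by (A3).

\medskip
\emph{Independent observations.} Let $p=0$ and $\rho_j=1/d$, so that \eqref{slowcond} reads $\sum_j(\gamma_{\max}-\gamma_j)>1$. Suppose that one covariate is $t_\nu$ and the other $d-1$ are Gaussian. If $\nu>d-1$, $k=1$ and $m=\lceil T^\kappa\rceil$ with $0<\kappa<1$, the forest is consistent for all $f$ satisfying (A2) exactly when $\kappa<1-(d-1)/\nu$. If $\nu<d-1$, the $t_\nu$ covariate is slow and is asymptotically ignored under (A3). By Theorem~\ref{deepThm}, fully grown trees are inconsistent too. In particular, no moment condition on the covariates ensures consistency in all dimensions.

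\section{Proofs}\label{proofs}

We write $\mu$ for the law of $X$ and $\#R$ for the number of $t\le T$ with $X_t\in R$. The abbreviation w.h.p.\ means with probability tending to one. Constants $c,C>0$ may change from line to line and may depend on $x$, but not on $T$. Put $\psi_j(r)=-\log\bar F_j(e^r)$.

\begin{lemma}\label{basic}
Assume (A1) and (A2). Then \eqref{model} has a unique stationary law, $X$ has a continuous density $g$ with
\begin{equation}\label{dens}
\prod_jh_j(|y_j|+M)\le g(y)\le\prod_jh_j((|y_j|-M)_+),
\end{equation}
and for every square integrable $U$,
\begin{equation}\label{var}
\Var\Bigl(\sum_{t=1}^TU(X_t,Y_t)\Bigr)\le CT\,\EE[U(X,Y)^2].
\end{equation}
Moreover, $\psi_j(r)/r\to\nu_j$, we have $yh_j(y)\ge c\bar F_j(y)$ for $y\ge1$, and for each $\nu'\in(0,\nu_j)$,
\begin{equation}\label{potter}
\psi_j(r')-\psi_j(r)\ge\nu'(r'-r)-C,\qquad 0\le r\le r'.
\end{equation}
\end{lemma}

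\begin{proof}
Condition on the process up to time $t-p-1$ and on the exogenous inputs at times $t-p,\dots,t-1$. The conditional density of $X_t$ is a product of $p$ factors $h_j(y_j-f(\cdot))$ and $q$ factors $h_j(y_j)$. It is continuous in $y$ and lies between the bounds in \eqref{dens}, and averaging preserves both properties.

Including $Y_t$ in this argument shows that the $(p+1)$-step transition kernel of the Markov chain $(X_t,Y_t)$ dominates a fixed non-zero measure. This is Doeblin's condition. It implies that there is a unique stationary law and that the $\phi$-mixing coefficients decay geometrically. Ibragimov's inequality $|\Cov(V,V')|\le2\phi(n)^{1/2}\|V\|_2\|V'\|_2$, for functions of the chain at times $n$ apart, then gives \eqref{var}. See \cite{doukhan} for both facts.

Finally, $\psi_j$ is increasing and $\psi_j(r+\log2)-\psi_j(r)\to\nu_j\log2$. Summing increments gives the limit of $\psi_j(r)/r$ and \eqref{potter}. Also, $yh_j(y)\ge\bar F_j(y)-\bar F_j(2y)\ge c\bar F_j(y)$ for $y\ge1$.
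\end{proof}

By \eqref{dens} and dominated convergence, the marginal densities of $X$ are continuous and positive, and the $f_S$ are continuous. By \eqref{var} and Chebyshev's inequality, any fixed set $R$ satisfies
\begin{equation}\label{cheb}
\PP\bigl(\#R<T\mu(R)/2\bigr)\le C/(T\mu(R)).
\end{equation}

We now fix $x$, assume (A1)--(A4), and build the random variables that will drive the tree along the path of $x$. All of them are independent of the data. Put $K=\log(T/k)$ and $L=\log(T/m)$. Then $\psi_j(\ell_j)=K$, $\ell_j\to\infty$ and $\ell_j/K\to\gamma_j$. Choose integers $w=w(T)\to\infty$ with
\begin{equation}\label{w}
w^4=o\bigl(\min\{L,\,K-L,\,\sqrt{\ell_1},\dots,\sqrt{\ell_d}\}\bigr).
\end{equation}

Independently for each $j$, let $I_j(0)$ be an interval of length $e^{\ell_j+w}$ in which the relative position of $x_j$ is uniform. Given $I_j(n)$, draw a uniform point in it, called \emph{proposal $n$}. It cuts $I_j(n)$ into two \emph{pieces}, and $I_j(n+1)$ is the piece containing $x_j$. We use a standard property of uniform cuts (compare \cite{AG}). If the relative position of $x_j$ is uniform, then the retained fraction has density $2u$ on $(0,1)$, and the new relative position is uniform and independent of that fraction. Hence
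\[
\lambda_j(n):=\log|I_j(n)|=\ell_j+w-\Gamma_j(n),\qquad\Gamma_j(n)=E_j(0)+\dots+E_j(n-1),
\]
where the $E_j(n)$ are i.i.d.\ exponential with mean $1/2$. The relative position of $x_j$ in $I_j(n)$ is uniform and independent of $E_j(0),\dots,E_j(n-1)$. Let $e^{-Q_j(n)}$ be the relative length of the shorter piece of $I_j(n)$. Then $Q_j(n)$ is a function of $E_j(n)$, with $Q_j(n)\ge E_j(n)$ and $\PP(Q_j(n)>u)\le3e^{-u}$.

Let $n_j^*=\min\{n:\lambda_j(n)\le w\}$. Then $n_j^*-1$ is Poisson with mean $2\ell_j$, and $\lambda_j(n_j^*)=w-O_P(1)$ by lack of memory. The relative position of $x_j$ in $I_j(n_j^*)$ is uniform, so w.h.p.
\begin{equation}\label{nstar}
n_j^*>w^2\quad\text{and}\quad I_j(n_j^*)\supseteq[x_j-w,x_j+w]\qquad\text{for all }j.
\end{equation}

Let $J_1,J_2,\dots$ be independent directions with law $(\rho_j)$, and let $N_j(i)$ count the occurrences of $j$ among the first $i$. If step $i$ is placed at the $i$-th arrival of an independent Poisson process of rate two, the sequences $\Gamma_j(N_j(i))$ become the processes of \eqref{race}. This defines our copy of $S_T$. Unless stated otherwise we measure time in steps and write $\xi_j(i)=\Gamma_j(N_j(i))$. With $\cF$ the set of fast directions, put
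\begin{gather*}
D(i)=\sum_{j\in\cF}(\xi_j(i)-\ell_j)_+,\qquad\bar D(i)=\sum_{j\in\cF}\bigl(\Gamma_j(N_j(i)+w^2)-\ell_j\bigr)_+,\\
z(i)=K-D(i),\qquad\sigma_\pm=\min\{i:D(i)\ge L\pm w^3\}.
\end{gather*}
For $i<\sigma_+$ we have $z(i)>K-L-w^3$, which is of larger order than $w^4$.

Once $D$ is positive, each step increases it by at least one with conditional probability at least $\rho_{\min}e^{-2}$. Together with lack of memory, this gives
\begin{equation}\label{passage}
\sigma_+-\sigma_-=O_P(w^3),\qquad\bar D(\sigma_\pm)=L\pm w^3+O_P(w^2).
\end{equation}
The function $H(s)=\sum_{j\in\cF}(\rho_js-\gamma_j)_+$ is convex with $H(0)=0$ and $H(\theta)=1$. Since $L+w^3\le K$, the law of large numbers yields
\begin{equation}\label{fluid}
\max_{i\le3\theta K}\bigl|D(i)-KH(i/2K)\bigr|=o_P(K),\qquad\sigma_+\le2\theta K+o_P(K).
\end{equation}

The first step is to show that the race has a clear outcome.

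\begin{lemma}\label{clear}
W.h.p., $S_T\subseteq\cF$, every $j\in S_T$ has $\xi_j(\sigma_-)\ge\ell_j+w^4$, and every $j\in\cF\setminus S_T$ has $N_j(\sigma_+)+w^2<n_j^*$.
\end{lemma}

\begin{proof}
For slow $j$, \eqref{fluid} gives $\xi_j(\sigma_+)\le(\rho_j\theta+o_P(1))K$, which is w.h.p.\ below $\ell_j$. On this event the slow directions play no role in \eqref{race}, and $\sigma_-\le\sigma\le\sigma_+$. Moreover, $\Gamma_j(N_j(\sigma_+)+w^2)=\xi_j(\sigma_+)+O_P(w^2)$ for fast $j$. It therefore suffices to show that, for each fast $j$, the event
\[
\mathcal E=\{\xi_j(\sigma_-)<\ell_j+w^4,\ \xi_j(\sigma_+)>\ell_j-w^4\}
\]
has vanishing probability. If $\cF=\{j\}$, then $\mathcal E$ is empty for large $T$.

Otherwise pass to continuous time, where the $\xi_j$ are independent. Let $\sigma'$ and $\sigma''$ be the times at which $D-(\xi_j-\ell_j)_+$ first reaches $L-2w^4$ and $L+w^3$. These times are independent of $\xi_j$, and $\sigma''-\sigma'=O_P(w^4)$. Thus $\xi_j(\sigma'')-\xi_j(\sigma')=O_P(w^4)$. On $\mathcal E$ we have $\sigma'\le\sigma_-\le\sigma_+\le\sigma''$, and so
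\[
|\xi_j(\sigma')-\ell_j|\le w^4+\xi_j(\sigma'')-\xi_j(\sigma').
\]
However, $\sup_s\PP(|\xi_j(s)-\ell_j|\le aw^4)\to0$ for each fixed $a$. This follows from Chebyshev's inequality for $s\le\ell_j/(2\rho_j)$, and from the central limit theorem and $w^4=o(\sqrt{\ell_j})$ for larger $s$. Hence $\PP(\mathcal E)\to0$.
\end{proof}

Next we need estimates that hold at all steps. Since $m$ may diverge very slowly, the errors at step $i$ must be small relative to $z(i)$. For slow $j$, fix $\beta_j\in(\rho_j\theta,\gamma_j)$ and put
\[
\cN_j(i)=\{n:w<\lambda_j(n)\le\beta_jz(i)\}.
\]
When non-empty, this is a block of consecutive indices ending at $n_j^*-1$. Below, $\eta>0$ is a small constant, and the $C$ in $C\eta$ does not depend on $\eta$. By the strong law of large numbers, w.h.p.
\begin{equation}\label{lln}
|N_j(i)-\rho_ji|\le\eta i+w,\qquad|\Gamma_j(n)-n/2|\le\eta n,\qquad Q_j(n)\le\eta n
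\end{equation}
for all $j$, all $i\ge0$ and all $n\ge w^2$.

\begin{lemma}\label{uniform}
For every $c>0$,
\begin{equation}\label{occupation}
\EE\Bigl[\sum_{i<\sigma_+}e^{-cz(i)}\Bigr]\longrightarrow0.
\end{equation}
If $\eta$ is small enough, then w.h.p.\ the following hold for all $i<\sigma_+$:
\begin{enumerate}[(a)]
\item $\sum_{j\in\cF}\sum_{n=N_j(i)}^{N_j(i)+w^2}Q_j(n)\le\eta z(i)$. In particular, $\bar D(i)\le D(i)+\eta z(i)$.
\item $\bar D(i)\le(1/(2\theta)+C\eta)\,i$.
\item For slow $j$, we have $N_j(\sigma_+)-N_j(i)<|\cN_j(i)|\le3\beta_jz(i)$, and $Q_j(n)\le\eta z(i)$ for all $n\in\cN_j(i)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The expected number of steps with $D(i)=0$ is at most $CK$, and each contributes $e^{-cK}$ to \eqref{occupation}. The expected number of steps with $D(i)>0$ and $z(i)$ in a given interval of length one is at most $C$. Since $z(i)>K-L-w^3\to\infty$, summing over such intervals proves \eqref{occupation}.

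Let $\cG_i$ be generated by $J_1,\dots,J_i$ and by the $E_j(n)$ with $j\in\cF$ and $n<N_j(i)$. Call a sequence of events \emph{negligible} if, on $\{i<\sigma_+\}$, the $i$-th event has conditional probability at most $Ce^{-cz(i)}$ given $\cG_i$. By \eqref{occupation}, w.h.p.\ none of these events occurs for $i<\sigma_+$.

\emph{Proof of (a).} Given $\cG_i$, the sum has at most $d(w^2+1)=o(z(i))$ i.i.d.\ terms with $\EE[e^{Q_j(n)/2}]<\infty$. By Markov's inequality, the failure of (a) is negligible.

\emph{Proof of (b).} By \eqref{lln}, $\Gamma_j(N_j(i)+w^2)\le(\rho_j/2+C\eta)i+2w^2$. By \eqref{w}, for large $T$ we have $\ell_j\ge(\gamma_j-\eta)_+K+2w^2$. By \eqref{fluid}, w.h.p.\ $i\le2(\theta+\eta)K$, so that $(\gamma_j-\eta)_+K\ge(\gamma_j/(2\theta)-C\eta)i$. The $j$-th term of $\bar D(i)$ is thus at most $((\rho_j\theta-\gamma_j)/(2\theta)+C\eta)i$. Now sum over $\cF$.

\emph{Proof of (c).} We first show that w.h.p.
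\begin{equation}\label{remaining}
\sigma_+-i\le2(\theta+\eta)z(i)\qquad\text{for all }i<\sigma_+.
\end{equation}
Choose $\theta_0<\theta$ with $\rho_j\theta_0>\gamma_j$ for all fast $j$. For $i\le2\theta_0K$, \eqref{fluid} and the convexity of $H$ give $z(i)\ge K-i/(2\theta)-o_P(K)$, uniformly in $i$. Hence $z(i)\ge cK$ w.h.p.\ and $\sigma_+-i\le2\theta z(i)+o_P(K)$, which proves \eqref{remaining} in this range.

W.h.p., $\xi_j(i)>\ell_j$ for all fast $j$ and all $i>2\theta_0K$. From any step at which these inequalities hold, $D$ is a random walk with non-negative increments of mean $\frac12\sum_{j\in\cF}\rho_j\ge1/(2\theta)$. By Chernoff's bound, the event that it then fails to gain $z(i)$ within $2(\theta+\eta)z(i)$ steps is negligible. Such a gain takes $D$ to at least $K\ge L+w^3$, and \eqref{remaining} follows.

Now let $j$ be slow. The event that $j$ occurs more than $2\rho_j(\theta+2\eta)z(i)$ times in the $2(\theta+\eta)z(i)$ steps after step $i$ is negligible. The sequence $E_j(\cdot)$ is independent of $\cG_i$, and $\beta_jz(i)\le\beta_jK<\ell_j$. Given $\cG_i$, therefore, $|\cN_j(i)|$ is Poisson with mean $2(\beta_jz(i)-w)$. The event that it lies outside $[2(\beta_j-\eta)z(i),3\beta_jz(i)]$ is negligible. As $\beta_j>\rho_j\theta$, this gives the two inequalities for $|\cN_j(i)|$ when $\eta$ is small. Finally, $Q_j(n)$ is independent of $\lambda_j(n)$. The conditional expected number of $n\in\cN_j(i)$ with $Q_j(n)>\eta z(i)$ is thus at most $6\beta_jz(i)e^{-\eta z(i)}$.
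\end{proof}

We now bring in the data. Define $\underline R(i)=\prod_j\underline I_j(i)$, where
\[
\underline I_j(i)=\begin{cases}I_j(N_j(i)+w^2)\cap[x_j-1,x_j+1],&j\text{ fast},\\ [x_j-1,x_j+1],&j\text{ slow}.\end{cases}
\]
These rectangles decrease with $i$, and $\mu(\underline R(i))\ge ce^{-\bar D(i)}$ by \eqref{dens}. Hence \eqref{passage}, \eqref{w} and \eqref{cheb} show that w.h.p.
\begin{equation}\label{inner}
T\mu(\underline R(\sigma_+))\ge\sqrt m,\qquad\#\underline R(\sigma_+)\ge k,\qquad\#\underline R(\sigma_-)\ge m .
\end{equation}
For $i<\sigma_+$, call proposal $n$ in direction $j$ \emph{regular at step $i$} if either $j$ is fast and $\max\{N_j(i),w^2\}\le n\le N_j(i)+w^2$, or $j$ is slow and $n\in\cN_j(i)$. Its two \emph{test sets} are obtained from $\underline R(i)$ by replacing the $j$-th side by one of the pieces of $I_j(n)$.

\begin{lemma}\label{tests}
W.h.p., for all $i<\sigma_+$, both test sets of every proposal that is regular at step $i$ contain at least $k$ data points.
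\end{lemma}

\begin{proof}
Condition on the intervals and directions, and suppose that \eqref{lln} and (a)--(c) of Lemma~\ref{uniform} hold. For a test set $R$, put $G=\log(T\mu(R)/k)$ and $\lambda=\lambda_j(n)$. The piece has length at least $e^{\lambda-Q_j(n)}$ and lies within distance $e^\lambda$ of $x_j$. By \eqref{dens},
\[
\mu(R)\ge c\,e^{\lambda-Q_j(n)}\,h_j(e^\lambda+|x_j|+M)\prod_{j'\ne j}|\underline I_{j'}(i)| .
\]
If $\lambda\le0$, then $j$ is fast and $\lambda\ge-(\Gamma_j(N_j(i)+w^2)-\ell_j)_+$. Part (a) then gives
\[
G\ge K-\bar D(i)-Q_j(n)-C\ge(1-2\eta)z(i)-C.
\]
If $\lambda>0$, the bound $yh_j(y)\ge c\bar F_j(y)$ gives
\begin{equation}\label{margin}
G\ge K-\psi_j(\lambda+C)-\bar D(i)-Q_j(n)-C.
\end{equation}
For slow $j$ we have $\psi_j(\lambda+C)\le(\nu_j\beta_j+\eta)z(i)$, where $\nu_j\beta_j<1$. Parts (a) and (c) then yield $G\ge cz(i)$ for small $\eta$.

For fast $j$, choose $\nu'<\nu_j$ with $\nu'\rho_j\theta>1$. Since $K=\psi_j(\ell_j)$ and $n\ge w^2$, \eqref{potter} and \eqref{lln} give $K-\psi_j(\lambda+C)\ge\nu'(1/2-\eta)n-Cw$. Since $n\ge N_j(i)$, we also have $i\le(n+w)/(\rho_j-\eta)$. Inserting these bounds and (b) into \eqref{margin}, we get, for small $\eta$,
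\[
G\ge\Bigl(\frac{\nu'}2-\frac1{2\rho_j\theta}-C\eta\Bigr)n-Cw\ge c\,(i+w^2).
\]

By \eqref{cheb}, $R$ contains fewer than $k$ points with conditional probability at most $Ce^{-G}$. At step $i$ there are at most $Cw^2\le Cz(i)$ test sets in fast directions and at most $Cz(i)$ in slow ones. The conditional probability of any failure is therefore at most
\[
C\sum_{i<\sigma_+}z(i)e^{-cz(i)}+Cw^2\sum_{i\ge0}e^{-c(i+w^2)},
\]
which tends to zero in mean by \eqref{occupation}.
\end{proof}

The next lemma constructs the tree from the proposals by rejection sampling. Shrinking the interval after each rejection is a device from slice sampling \cite{neal}. Here it ensures that the sequence of proposals does not depend on the data. We ignore endpoints of intervals and ties, which matter only on a null set.

\begin{lemma}\label{coupling}
The tree can be constructed so that, w.h.p., its leaf $A_\Lambda(x)=A_1\times\dots\times A_d$ has the following form. For $j\in S_T$, $A_j=I_j(n_j)$ for some $n_j$ with $N_j(\sigma_-)\le n_j\le N_j(\sigma_+)+w^2$. For $j\notin S_T$, $A_j\supseteq[x_j-w,x_j+w]$.
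\end{lemma}

\begin{proof}
Start with counters $n_1=\dots=n_d=0$. Suppose that the node $A$ containing $x$ after $i$ splits is to be split. Take $j=J_{i+1}$, and call the interval in (R3) the \emph{window}. Examine proposal $n_j$ and increase $n_j$ by one. Accept the proposal as the split position if it lies in the window, that is, if at least $k$ data points of $A$ lie on each side of it. Otherwise reject it and examine the next one. If at any time the window is not contained in $I_j(n_j)$, complete the tree with fresh random variables. Given the past, each proposal examined is uniform on an interval containing the window. The split position is therefore uniform on the window, and the tree has the correct law.

We work on the events of \eqref{nstar}, \eqref{inner} and Lemmas~\ref{clear}--\ref{tests}. We claim that w.h.p.\ the following statements remain true until the leaf is reached or $\sigma_+$ splits have been made:
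\begin{enumerate}[(P1)]
\item $A\supseteq\prod_jI_j(n_j)$. For each $j$, fewer than $k$ data points of $A$ have their $j$-th coordinate to the left of $I_j(n_j)$, and fewer than $k$ have it to the right.
\item In fast directions, no proposal of index at least $w^2$ has been rejected. In slow directions, $n_j<n_j^*$.
\end{enumerate}
Note that (P1) puts the window inside $I_j(n_j)$.

W.h.p., $I_j(0)$ contains all points within distance $e^{\ell_j+w/2}$ of $x_j$. By \eqref{potter}, the expected number of observations beyond that distance in coordinate $j$ is at most $2T\bar F_j(e^{\ell_j+w/3})=o(k)$. So (P1) and (P2) hold initially w.h.p.

Suppose they hold when proposal $n=n_j$ is examined, after $i<\sigma_+$ splits. In each fast direction $j'$, exactly $N_{j'}(i)$ proposals have been accepted and at most $w^2$ rejected, so
\begin{equation}\label{counter}
N_{j'}(i)\le n_{j'}\le N_{j'}(i)+w^2.
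\end{equation}
It follows that $A$ contains $\underline R(i)$. If the proposal is regular at step $i$, then $A$ also contains its test sets, and it is accepted by Lemma~\ref{tests}. This preserves the first part of (P2).

An acceptance clearly preserves (P1). In the case of a rejection, we have $n<w^2$ if $j$ is fast, and hence $n<n_j^*$ whether $j$ is fast or slow. By \eqref{nstar}, $\underline R(i)$ lies on the same side of the proposal as $x$, and it contains at least $k$ points. So it is the other side that has fewer than $k$ points of $A$, and (P1) is preserved.

Suppose that examining the proposal brings a slow counter $n_j$ to $n_j^*$. Let the last rejection in direction $j$ have occurred after $i'$ splits, with $i'=0$ if there has been none. A rejected proposal is not regular, so this one precedes the block $\cN_j(i')$. All proposals in that block were then accepted, and they were used in splits numbered between $i'+1$ and $\sigma_+$. Thus $|\cN_j(i')|\le N_j(\sigma_+)-N_j(i')$, contrary to Lemma~\ref{uniform}(c). This proves the claim.

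We next locate the leaf. After at most $\sigma_-$ splits the node contains $\underline R(\sigma_-)$, so it is split again by \eqref{inner}. After $\sigma_+$ splits, (P1) shows that it would contain at most $\#\prod_jI_j(N_j(\sigma_+))+2dk$ points. By \eqref{dens}, the first term has conditional mean at most $CTe^{dw-D(\sigma_+)}\le Cme^{dw-w^3}$. The total is therefore less than $m$ w.h.p. So the leaf is reached after between $\sigma_-$ and $\sigma_+$ splits, and \eqref{counter} gives the stated range for the fast counters.

For $j\notin S_T$ we have $n_j<n_j^*$, by (P2) or Lemma~\ref{clear}. Hence $A_j\supseteq[x_j-w,x_j+w]$. For $j\in S_T$, Lemma~\ref{clear} gives $|I_j(n_j)|\le e^{w-w^4}<1$, whereas $I_j(w^2)\supseteq[x_j-w,x_j+w]$. Both endpoints of $I_j(n_j)$ are thus proposals of index at least $w^2$. They were accepted, so $A_j=I_j(n_j)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{treeThm}]
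The second assertion is part of Lemma~\ref{clear}. For the first, condition on the intervals and directions and write $S=S_T$. For each $(n_j)_{j\in S}$ in the range given by Lemma~\ref{coupling}, define
\[
R^-=\prod_{j\in S}I_j(n_j)\times\prod_{j\notin S}[x_j-w,x_j+w],\qquad R^+=\prod_{j\in S}I_j(n_j)\times\prod_{j\notin S}\RR .
\]
By \eqref{passage} there are $O_P(w^{3d})$ such pairs, and w.h.p.\ $R^-\subseteq A_\Lambda(x)\subseteq R^+$ for one of them. W.h.p.\ the sides indexed by $S$ have length at most $e^{w-w^4}$. By \eqref{dens} and the continuity of $f$ and $g$, uniformly over the pairs,
\[
\mu(R^-)/\mu(R^+)\to1,\qquad\EE[Y\mid X\in R^-]-f_S(x)\to0 .
\]
Also, $R^+\supseteq\underline R(\sigma_+)$, so $T\mu(R^+)\ge\sqrt m$ by \eqref{inner}. Consider the three sums
\[
\#R^-,\qquad\sum_{t:X_t\in R^-}Y_t,\qquad\sum_{t:X_t\in R^+\setminus R^-}(1+|Y_t|).
\]
Since $\EE[Y^2\mid X]\le C$, \eqref{var} shows that each of them deviates from its mean by more than $T\mu(R^+)/w$ with probability at most $Cw^2/\sqrt m$. As $w^4=o(\log m)$, a union bound over the pairs applies. Divided by $T\mu(R^+)$, the three sums are therefore $1+o_P(1)$, $f_S(x)+o_P(1)$ and $o_P(1)$, uniformly over the pairs. This gives $T_\Lambda(x)=f_S(x)+o_P(1)$.
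\end{proof}

\begin{proof}[Proof of Corollary~\ref{forestCor}]
Apply the construction independently to each tree. For bounded $B$, the first assertion is immediate. If $p=0$, the partition is independent of the noise, so $\EE[T_\Lambda(x)^2]\le M^2+\EE[\varepsilon_1^2]$. The convergence in Theorem~\ref{treeThm} then holds in $L^1$ and passes to averages.

Under the last alternative of (A5), it suffices for the same reason to find an event, determined by the data and holding w.h.p., on which all trees are bounded by a constant. W.h.p.\ all inputs lie in $[-T^C,T^C]^d$. Since the $h_j$ are bounded, w.h.p.\ any two inputs also differ by more than $T^{-3}$ in every coordinate. On this event, every rectangle contains the same data points as some member of a fixed family of at most $T^C$ grid rectangles. For a fixed rectangle $R$, the variable
\[
\exp\Bigl(\sum_{t:X_t\in R}\bigl(a|\varepsilon_t|-\log\EE[e^{a|\varepsilon_1|}]\bigr)\Bigr)
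\]
has mean one, by successive conditioning. Markov's inequality and a union bound show that w.h.p.\ $\sum_{t:X_t\in R}|\varepsilon_t|\le C(\#R+\log T)$ for all rectangles $R$. Since every leaf has at least $k\ge\log T$ points, the trees are bounded as required.

The second assertion follows from Chebyshev's inequality, as $|f_S|\le M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{mainThm}]
We use continuous time, in which $\xi_j(s)$ has mean and variance $\rho_js$. Put $\Delta_T=s_T-\sum_j\ell_j$.

(a) Choose $a_T\to\infty$ so slowly that $a_T=o(\sqrt{s_T})$ and $a_T\sqrt{s_T}=o(L-\Delta_T)$, and let $s=s_T+a_T\sqrt{s_T}$. Then $\xi_j(s)=\rho_js+O_P(\sqrt{s_T})$. Hence w.h.p.\ $\xi_j(s)>\ell_j$ for all $j$, and
\[
\sum_j(\xi_j(s)-\ell_j)_+=\Delta_T+a_T\sqrt{s_T}+O_P(\sqrt{s_T})<L.
\]
Thus $S_T=\{1,\dots,d\}$ w.h.p., and Corollary~\ref{forestCor} gives convergence at each $x$. Convergence at $X$ follows by dominated convergence.

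(b) Along a subsequence, $L\le\Delta_T+a\sqrt{s_T}$ for a constant $a>0$, and $s_T=\ell_j/\rho_j$ for a fixed $j$. By independence and the central limit theorem, the event
\[
\xi_j(s_T)\le\ell_j,\qquad\xi_{j'}(s_T)\ge\rho_{j'}s_T+a\sqrt{s_T}\quad\text{for all }j'\ne j
\]
has probability at least some $c_1>0$ for large $T$. Since $d\ge2$, it implies $\sigma\le s_T$, and hence $j\notin S_T$. The fraction of trees whose set $S_{T,b}$ is a proper subset of $\{1,\dots,d\}$ is therefore at least $c_1/2$ with probability at least $c_1/2$.

At the unique maximizer of $f$ we have $f_S<f$ for each proper subset $S$, because $X$ has a positive density. By continuity, $f_S\le f-c_2$ on a neighborhood $V$ of the maximizer, for some $c_2>0$. Corollary~\ref{forestCor} now gives, along the subsequence,
\[
\liminf\PP\bigl(\hat f_T(x)\le f(x)-c_1c_2/4\bigr)\ge c_1/2,\qquad x\in V.
\]
Since $\mu(V)>0$, Fatou's lemma gives the assertion about $\hat f_T(X)$.

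Finally, $\Delta_T/K$ converges to the left-hand side of \eqref{slowcond}, while $L\le K$. So \eqref{slowcond} is incompatible with \eqref{cond}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{deepThm}]
All the preceding arguments apply along subsequences. By Theorem~\ref{mainThm}, we may therefore assume that $m$ is bounded.

Suppose that $\hat f_T(0)\to1$ in probability. The forest is bounded in $L^2$, so $\EE[T_\Lambda(0)]=\EE[\hat f_T(0)]\to1$. The noise is centered and independent of the partition, so the average of $f(X_t)$ over $A_\Lambda(0)$ also has mean tending to one. Consequently there are $\delta_T\to0$ such that w.h.p.\ $A_\Lambda(0)$ contains a data point of norm at most $\delta_T$.

Choose $m'\to\infty$ with $m'=o(T)$ and $(m')^2\delta_T\to0$. The leaf $A_\Lambda(0)$ is contained in the leaf of the same tree stopped at node size $m'$. Apply Lemmas~\ref{clear} and~\ref{coupling} with $m'$ in place of $m$, and let $j$ be slow. W.h.p., $j\notin S_T$ and the larger leaf lies in
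\[
R=\prod_{j'\in S_T}I_{j'}(N_{j'}(\sigma_-))\times\prod_{j'\notin S_T}\RR,
\]
where
\[
T\prod_{j'\in S_T}|I_{j'}(N_{j'}(\sigma_-))|\le Te^{dw-D(\sigma_-)}\le m'e^{w^3+dw}\le(m')^2.
\]
The rectangle $R$ is independent of the data. By \eqref{dens}, the conditional expected number of data points in $R$ whose $j$-th coordinate lies in $[-\delta_T,\delta_T]$ is at most $C(m')^2\delta_T$. This tends to zero, which is a contradiction.
\end{proof}

\end{document}
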